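# On non-elliptic location models in which the half-space depth classifier is asymptotically the best linear rule under equal priors

Claude

*Autonomous unpublished manuscript*

The half-space depth classifier of Ghosh and Chaudhuri first maximizes a Mann–Whitney statistic over linear projections and then chooses a cut-off. With equal priors, it is known to be asymptotically optimal for every location shift of a unimodal elliptically symmetric density. We construct non-elliptic densities, in every dimension $d\ge2$, for which its misclassification rate under equal priors converges to that of the best linear rule for every shift. The first construction gives smooth densities with no centre of symmetry. They approximate any unimodal elliptic density in total variation, and they can be taken log-concave when that density is log-concave. No non-trivial polynomial identity among moments holds for all of them. The second construction gives centrally symmetric examples near Pearson type VII densities, with any prescribed finite number of moments. For these, one observation and the average of two observations have the same half-space depth contours.

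Keywords: concentration function; elliptic symmetry; half-space depth; location-shift models; log-concavity; Mann–Whitney statistic; Nash iteration; Radon transform

## 1. Introduction

Ghosh and Chaudhuri (2005) studied two distribution-free linear classifiers. The regression depth classifier minimizes the training error, and its misclassification rate always converges to that of the best linear rule. The half-space depth classifier chooses its direction by maximizing the proportion of correctly ordered pairs, which is the empirical area under the ROC curve. This is a different criterion, so its optimality depends on the model. Their Corollary 3.2 establishes optimality for equal priors and location shifts of a unimodal elliptically symmetric density, subject to uniqueness conditions. In that model the best linear rule is also a Bayes rule.

How far can the assumption of elliptic symmetry be relaxed? For a single pair of populations, maximizing the area under the ROC curve is justified when the likelihood ratio is a monotone function of a linear score (Han 1987; Pepe *et al.* 2006; see also Su and Liu 1993; Clémençon *et al.* 2008). We ask for one density that works for all shifts at once.

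There is an easy extension to unimodal symmetric laws whose projections differ only in scale (see Eaton 1981), such as symmetric stable laws. It gives nothing new when the variance is finite: after standardization all projections have the same law, and the distribution is spherical. We know of no earlier non-elliptic example with finite variance. Related work shows that depth contours need not match density contours outside the elliptic family (Dutta *et al.* 2011; see Nagy *et al.* 2019 for their geometry).

In this paper, we show that optimality among linear rules for every shift does not force elliptic symmetry. Even for smooth log-concave densities, it forces neither a centre of symmetry nor any polynomial relation among the moments. A second construction shows that central symmetry together with finitely many moments does not force elliptic symmetry either.

## 2. Description of the problem

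### 2.1. Linear classification in a location model

Let $X$ and $X'$ be independent with density $g$ on $\mathbb R^d$, $d\ge2$. The two populations are the laws of $X+\mu$ and $X$, where $\mu\ne0$. Their priors are equal throughout. For $u$ in the unit sphere $\mathbb S$, put

$$U(u)=P\{u^{\rm T}(X+\mu-X')>0\},$$

$$\Delta(u,\beta)=\tfrac12P\{u^{\rm T}(X+\mu)+\beta<0\}+\tfrac12P\{u^{\rm T}X+\beta>0\}.$$

Let $U_{\mathbf n}$ and $\Delta_{\mathbf n}$ be the empirical versions, based on independent samples of sizes $n_1$ and $n_2$. The half-space depth classifier uses a maximizer $\hat\alpha_H$ of $U_{\mathbf n}$ and a minimizer $\hat\beta_H$ of $\Delta_{\mathbf n}(\hat\alpha_H,\cdot)$. In all limits, $n_1+n_2\to\infty$ and $n_1/(n_1+n_2)$ converges to a number in $(0,1)$.

This classifier can fail even when $g$ is log-concave and a Bayes rule is linear. Take $X$ uniform on $[-1,1]^2$ and $\mu=(1,1/3)$. The boundaries of the two squares cross at $(0,1)$ and $(1,-2/3)$. The line through these points is the only line that attains the Bayes risk $5/24$.

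At the point $(x,1-5x/3)$ of that line, $0\le x\le1$, the density of $(X-X')/2$ is $(1-x)\min(5x/3,2-5x/3)$. Hence the angular derivative of $U$ at the optimal direction is a non-zero multiple of

$$\int_0^1(x-\tfrac12)(1-x)\min(5x/3,\,2-5x/3)\,dx.$$

This integral would vanish if the minimum were replaced by $5x/3$, so it is negative. Thus no maximizer of $U$ is optimal. By Result A.1 of the Appendix and continuity, the lower limit of the error rate exceeds $5/24$ almost surely.

### 2.2. Concordant densities

For $u\in\mathbb S$ and $t\ge0$, define

$$Q(u,t)=\sup_yP\{|u^{\rm T}X-y|\le t\},\qquad W(u,t)=P\{|u^{\rm T}(X-X')|\le2t\},$$

and extend both as odd functions of $t$. The first is the concentration function of the projection. With $t=u^{\rm T}\mu/2$, we have

$$U(u)=\frac{1+W(u,t)}2,\qquad \inf_\beta\Delta(u,\beta)=\frac{1-\max\{Q(u,t),0\}}2.\tag{2.1}$$

We call $g$ *concordant* if there is a single continuous, strictly increasing function $\Psi$ such that

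$$Q(u,t)=\Psi(W(u,t))\qquad\text{for all }u\in\mathbb S,\ t\ge0.\tag{2.2}$$

In other words, the Kolmogorov–Smirnov distance between the projected populations is a fixed function of their Mann–Whitney probability, whatever the direction and the shift. Concordance is affine invariant. Unimodal elliptic densities are concordant because their projections differ only in location and scale.

## 3. Large-sample optimality without elliptic symmetry

Our main result shows that non-elliptic concordant densities accumulate at every unimodal elliptic density. All proofs are in the Appendix.

**Theorem 3.1.** *Let $d\ge2$ and $\varepsilon>0$. Let $g_*$ be a density that is elliptically symmetric about the origin and non-increasing along rays. There is a positive, infinitely differentiable, concordant density $g$, with all moments finite, such that*

(i) $\int|g-g_*|<\varepsilon$;

(ii) *$g$ has no centre of symmetry;*

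(iii) *$g$ is log-concave if $g_*$ is log-concave.*

*Further, given any non-zero polynomial in finitely many mixed moments of positive order, $g$ can be chosen so that this polynomial does not vanish.*

In particular, there are skew, log-concave, concordant densities arbitrarily close to the normal. By the last assertion, two coordinates of $X-X'$ can be given different kurtoses. So the examples are not explained by elliptic symmetry of the differences, from which $\hat\alpha_H$ is computed.

That construction relies on skewness. Polynomial tails provide a different mechanism. Write $\langle z\rangle=(1+|z|^2)^{1/2}$.

**Theorem 3.2.** *Let $d\ge2$ and $\varepsilon>0$, and let $\nu>2$ be a non-integer. Let $g_0$ be the Pearson type VII density proportional to $\langle z\rangle^{-\nu-d}$. There is an even, non-elliptic, concordant density $g=g_0(1+\eta)$, where $\eta\in C^2$ and*

$$|\partial^\gamma\eta(z)|\le\varepsilon\langle z\rangle^{-|\gamma|}\qquad(|\gamma|\le2).$$

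*The half-space depth with respect to the law of $(X+X')/2$ is a strictly increasing function of the half-space depth with respect to the law of $X$.*

These densities have all moments of order below $\nu$. They can also be made $s$-concave, meaning that $g^s$ is convex, for any given $s<0$. To see this, choose $\nu$ so that $a=|s|(\nu+d)>1$. The Hessian of $\langle z\rangle^a$ is at least $a\min(1,a-1)\langle z\rangle^{a-2}I$, so convexity persists when $\varepsilon$ is small.

**Corollary 3.1.** *Let $g$ be concordant, as in either theorem, and let the priors be equal. For every $\mu\neq0$, almost surely,*

$$\Delta(\hat\alpha_H,\hat\beta_H)\longrightarrow\inf_{u,\beta}\Delta(u,\beta)=\tfrac12\bigl\{1-\Psi\bigl(2\max_uU(u)-1\bigr)\bigr\}.$$

Thus, in these models, the half-space depth and regression depth classifiers have the same limiting error rate for every shift. No uniqueness of the optimal direction is required.

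## 4. Outline of the constructions

The difficulty in solving (2.2) is that projections cannot be prescribed separately. The $j$th moment of $u^{\rm T}X$ must be a homogeneous polynomial of degree $j$ in $u$ (see Helgason 1999). For light tails there are infinitely many such constraints.

For Theorem 3.1, we perturb the projections by functions that oscillate rapidly. These satisfy the constraints almost exactly. We arrange the oscillation so that it leaves the probability of each most probable interval unchanged. The interval can then gain probability by moving slightly. The gain is quadratic in the oscillation and has a slowly varying part, which we choose to cancel the current error in (2.2). We repeat the step at increasing frequencies.

Correcting an error by the square of an oscillation is the idea of Nash (1954). The smoothing and the rapidly convergent iteration follow Nash (1956), Moser (1961) and Källén (1978). A geometric precedent is the asymmetric convex body of Nazarov *et al.* (2014), whose maximal sections all have the same volume. Maximal sections correspond to the limit of $Q(u,t)/t$ as $t\to0$, whereas (2.2) concerns every $t$.

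For Theorem 3.2, only finitely many moment constraints are present. With polynomial tails, an average of two observations exceeds a large $x$ mainly because one of them exceeds $2x$. A modulation of the tail that is periodic in $\log_2x$ therefore preserves (2.2) to leading order, and we correct it to an exact solution. Such modulations are familiar from the semistable laws of Lévy (1937). The resulting univariate equation is a midpoint analogue of the Cauchy equation in distribution, for which Azmoodeh *et al.* (2024) proved uniqueness results.

## 5. Concluding remarks

The square in Section 2.1 shows that optimality of the half-space depth classifier does not extend to all log-concave location models. Theorem 3.1 shows that it does extend beyond elliptic ones, and that no polynomial identity in the moments is necessary for it.

Our results concern equal priors and comparison with the best linear rule. We do not claim that this rule is Bayes in the new models. Both constructions are perturbative, and neither gives a numerical bound on how far from elliptic symmetry a concordant density can be.

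## Appendix. Proofs

We use the following fact from the proof of Theorem 3.1 of Ghosh and Chaudhuri (2005).

**Result A.1.** *Almost surely, $\sup_u|U_{\mathbf n}-U|\to0$ and $\sup_{u,\beta}|\Delta_{\mathbf n}-\Delta|\to0$.*

The proof of our Theorem 3.1 needs four lemmas. Write $\|\cdot\|_j$ for the $C^j$ norm, and put $n=d+1$ and $m=2n+4$. The *projection* of a function on $\mathbb R^d$ is its integral over the hyperplane $u^{\rm T}z=x$, viewed as a function of $(u,x)$.

**Lemma A.1.** *It suffices to prove Theorem 3.1 when $g_*=g_0=e^{-V(|z|)}$, where $V$ is smooth and even, $V'(\rho)/\rho>0$ everywhere, and $V''>0$ in the log-concave case. We may also assume that, for some $\vartheta>0$,*

$$Lg_0=0\ \text{ on }\{|z|>1\},\qquad L=(\vartheta^2-\nabla^2)^n,$$

*and that $g_0$ and its derivatives decay exponentially.*

**Proof.** By affine invariance, take $g_*$ spherical. Truncate it to a large ball, convolve with a narrow normal density, multiply by a wide normal density, and normalize. This gives an $L^1$ approximation $e^{-V(|z|)}$ with the required signs of derivatives, and with $V'(\rho)/\rho$ bounded away from zero.

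The Bessel kernel $\rho^{n-d/2}K_{n-d/2}(\vartheta\rho)$, $\rho=|z|$, is annihilated by $L$ away from the origin (Aronszajn and Smith 1961). Its negative logarithm has the differentiable expansion

$$\vartheta\rho-\tfrac{d+1}2\log\rho+\text{constant}+O(1/(\vartheta\rho)).$$

Fix a large $R$. For large $\vartheta$, this function has first derivative at least $\vartheta/2$ and positive second derivative on $[R,\infty)$.

Modify $V'$ smoothly on $[R,\infty)$ so that it equals that first derivative on $[2R,\infty)$. We can keep $V'\ge V'(R)/2$ there, and keep $V''>0$ in the log-concave case. The mass outside radius $R$ tends to zero as $R\to\infty$. Normalize, and rescale $2R$ to $1$. □

Fix such a $g_0$. Its projection $f_0$ and its functions $Q_0,W_0$ do not depend on $u$. Differentiation under the integral gives $f_0'(x)/x<0$, including at zero. Put $\Psi_0=Q_0\circ W_0^{-1}$.

Let $\varepsilon_0$ be small, depending only on $g_0$, and let $B_1,B_2,\ldots$ be constants to be chosen later. For $\lambda\ge2$ and $1\le r\le2$, call a pair $(k,\Psi)$ of smooth functions *$(\lambda,r)$-admissible* if the following hold:

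- $k$ is supported in $\{|z|\le r\}$ and $\int k=0$;
- $\Psi-\Psi_0$ is odd and supported in $[-W_0(r),W_0(r)]$;
- $\|k\|_m+\|\Psi-\Psi_0\|_m\le\varepsilon_0$;
- $\|k\|_{m+j}+\|\Psi-\Psi_0\|_{m+j}\le B_j\lambda^j$ for all $j\ge1$.

Then $g=g_0+Lk$ is a positive density, it is log-concave in the log-concave case, and $\Psi'>0$. Let $f(u,x)$ be its projection. The *defect* of the pair is

$$E(u,t)=\{Q(u,t)-\Psi(W(u,t))\}/t.$$

Norms of functions of $(u,t)$ are taken over $\mathbb S\times[-3,3]$.

Implied constants below may depend on $g_0$, on $(B_j)$ and on orders of differentiation or approximation. They do not depend on $\lambda$, $r$ or the pair. A quantity is *negligible* if it is $O(\lambda^{-N})$ for every $N$.

A function is *$s$-slow* if its $C^j$ norm is $O(s^j)$ for every $j\ge0$. By the chain rule, this property is preserved by sums, products and composition with maps whose first derivatives are $s$-slow. It is also preserved by reciprocals and square roots of functions bounded below by a positive constant.

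Set

$$\sigma=\lambda^{-1/100},\qquad\bar\lambda=\lambda^{11/10},\qquad\Lambda=\lambda^{6/5}.$$

Suppose that $A$ is $\bar\lambda$-slow with support in a fixed compact set. Suppose that $\theta$ is real, $\nabla\theta$ is $\lambda$-slow, and $|\nabla\theta|\ge\sigma/C$ on the support of $A$. Then

$$\int Ae^{iT\theta}=O\bigl(\{\bar\lambda/(\sigma T)\}^N\bigr)\qquad\text{for every }N.\tag{A.1}$$

This follows from $N$ integrations by parts, because the $j$th derivatives of $\nabla\theta/|\nabla\theta|^2$ are $O(\sigma^{-1}(\lambda/\sigma)^j)$ and $\lambda/\sigma\le\bar\lambda$. The bound is negligible when $T\ge\Lambda$.

**Lemma A.2.** *For an admissible pair, the following hold.*

(i) *The supremum defining $Q$ is attained at a smooth centre $c(u,t)$, which is odd in $u$, even in $t$ and zero for $|t|\ge r$. Its gradient is $\lambda$-slow, and $\|c\|_2\le C\varepsilon_0$ with $C$ depending only on $g_0$.*

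(ii) *$W=W_0$ and $E=0$ for $|t|\ge r$. The functions $W/t$ and $E$ are $\lambda$-slow and even in each of $u$ and $t$, and $W/t$ is bounded away from zero.*

(iii) *The function $\gamma=-\int_{-1}^1f_{xx}(u,c+st)\,ds$ is $\lambda$-slow, even in each variable and bounded below by a positive constant. If $H(u,x)$ is supported in $|x|\le3$ and $\|H\|_3\le\varepsilon_0$, then replacing $f$ by $f+H_x$ changes $Q/t$ by*

$$\frac{H(u,c+t)-H(u,c-t)}t+\frac1{2\gamma}\left\{\frac{H_x(u,c+t)-H_x(u,c-t)}t\right\}^2+O(\|H\|_3^3).\tag{A.2}$$

**Proof.** The difference $f-f_0$ is supported in $|x|\le r$ and has $C^4$ norm at most $C\varepsilon_0$. Its derivatives of order at most four are $\lambda$-slow. In particular, $f(u,\cdot)$ is strictly unimodal. We have

$$\frac Qt=\max_y\Phi,\qquad\Phi(u,t,y)=\int_{-1}^1f(u,y+st)\,ds,$$

and unimodality implies that $\Phi$ has only one critical point in $y$.

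For $f_0$, that point is $y=0$, where $\Phi_{yy}=2f_0'(t)/t$ is negative and bounded away from zero. The implicit function theorem gives $c$ and its $C^2$ bound. Repeated differentiation of $\nabla c=-\nabla_{u,t}\Phi_y/\Phi_{yy}$ shows that $\nabla c$ is $\lambda$-slow. The parities follow from $f(-u,-x)=f(u,x)$. For $|t|\ge r$ we have $f(u,t)=f(u,-t)$, so $c=0$ and $Q=Q_0$.

Writing $\check k(z)=k(-z)$, the density of $X-X'$ is

$$g_0*g_0+(k+\check k)*Lg_0+Lk*L\check k.$$

The last two terms are supported in $\{|z|\le2r\}$. Hence $W=W_0$ and $E=0$ for $|t|\ge r$. The rest of (ii) follows from

$$\frac Wt=2\int_{-1}^1\!\int f(u,x)f(u,x+2st)\,dx\,ds,\qquad\frac{\Psi(W)}t=\frac Wt\int_0^1\Psi'(sW)\,ds.\tag{A.3}$$

For (iii), note that $\gamma=-\Phi_{yy}$ at $y=c$. The perturbation adds $\Xi(y)=\int_{-1}^1H_x(u,y+st)\,ds$ to $\Phi$, and it moves the maximizer by $O(\|H\|_3)$. For $e=O(\|H\|_3)$,

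$$(\Phi+\Xi)(c+e)=\Phi(c)+\Xi(c)+\Xi'(c)e-\gamma e^2/2+O(\|H\|_3^3).$$

Maximizing over $e$ gives (A.2). □

These formulae also show that $Q/t$ and $W/t$ are Lipschitz functions of the density $f(u,\cdot)$ in the supremum norm.

We next describe perturbations that are almost projections of a compactly supported function. Assume $r+3\sigma\le2$. A *wave* is a function $A(u,x)e^{i\Lambda\phi(u,x)}$ with the following properties. The amplitude $A$ is $\bar\lambda$-slow and vanishes for $|x|\ge r+\sigma$. The phase $\phi$ is real, its gradient is $\lambda$-slow, and on the support of $A$,

$$\tfrac12\le|\phi_x|\le3d,\qquad|\nabla_u\phi|\le(r+\sigma-|x|)/8.\tag{A.4}$$

A smooth real function $H$ is *oscillatory* if:

- it vanishes for $|x|\ge r+\sigma$, and $H(-u,-x)=-H(u,x)$;
- for each $N$, it is within $O(\lambda^{-N})$ in $C^N$ of a sum of $O(1)$ terms, each a wave or an average of waves with uniform bounds.

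**Lemma A.3.** *If $H$ is oscillatory, there is a smooth $k^\sharp$, supported in $\{|z|\le r+3\sigma\}$ and with integral zero, such that*

(i) *$\|k^\sharp\|_j\le C_j\Lambda^j\|H\|_0$, where $C_j$ depends only on $j$ and $g_0$;*

(ii) *the projection of $Lk^\sharp$ differs from $H_x$ by a uniformly negligible amount;*

(iii) *each moment of $k^\sharp$ is negligible.*

**Proof.** Fix a smooth even function $\psi$, equal to one for $1/4\le|s|\le4d$ and supported in $1/8\le|s|\le5d$. With $\hat H$ denoting the Fourier transform in $x$, define $K$ by

$$\hat K(\rho u)=\psi(\rho/\Lambda)\,i\rho\,(\vartheta^2+\rho^2)^{-n}\hat H(u,\rho).$$

The parity of $H$ makes this well defined. The function $K$ is a real Schwartz function, and all its moments vanish. Fourier inversion gives the bound in (i) for $K$, because $2n\ge d+1$.

The projection of $LK$ has Fourier transform $\psi(\rho/\Lambda)i\rho\hat H$. Where $\psi(\rho/\Lambda)\ne1$, apply (A.1) in $x$ to each wave, with $T=\Lambda+|\rho|$. The first condition in (A.4) bounds the derivative of the phase from below. This proves (ii) for $K$.

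We claim that on $\{|z|\ge r+2\sigma\}$ every derivative of $K$, multiplied by any power of $|z|$, is uniformly negligible. A remainder of $C^N$ norm $O(\lambda^{-N})$ contributes $O(\lambda^{C-N})$ to any fixed Schwartz seminorm, where $C$ does not depend on $N$. So it is enough to consider one wave.

In the inversion integral put $\rho=\Lambda s$. The phase is $\Lambda\Theta$, where $\Theta=s(u^{\rm T}z-x)+\phi(u,x)$. If $z^\perp$ is the component of $z$ orthogonal to $u$, then

$$\Theta_s=u^{\rm T}z-x,\qquad\nabla_u\Theta=sz^\perp+\nabla_u\phi.$$

Since $|s|\ge1/8$, the second condition in (A.4) gives

$$|z|\le|u^{\rm T}z|+|z^\perp|\le|\Theta_s|+8|\nabla_u\Theta|+r+\sigma.$$

So the gradient of $\Theta/|z|$ in $(u,s)$ has length at least $\sigma/27$. Applying (A.1) with $T=\Lambda|z|$ proves the claim.

Multiply $K$ by a radial cut-off at scale $\sigma$, equal to one for $|z|\le r+2\sigma$ and zero for $|z|\ge r+3\sigma$. Then restore integral zero by subtracting a multiple of a fixed smooth function supported in the unit ball. By the claim, these changes have negligible effect on (ii) and on each moment. They preserve (i) because $\sigma^{-1}\le\Lambda$. □

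The next lemma is the correction step. Put $p=4m+100$.

**Lemma A.4.** *There is a negligible function $\omega(\lambda)>0$ such that the following holds for all large $\lambda$. Let $(k,\Psi)$ be $(\lambda,r)$-admissible with $r+3\sigma\le2$. Suppose that $\|E\|_0\le\delta$, where $0<\delta\le\lambda^{-p}$. Then there are smooth $k^\sharp,\Psi^\sharp$ such that*

(i) *$(k+k^\sharp,\Psi+\Psi^\sharp)$ satisfies the first two admissibility conditions with radius $r+3\sigma$;*

(ii) *$\|k^\sharp\|_j+\|\Psi^\sharp\|_j\le C_j\Lambda^j\delta^{1/3}$, where $C_j$ depends only on $j$ and $g_0$;*

(iii) *each moment of $k^\sharp$ is negligible, uniformly in $\delta$;*

(iv) *the new defect has supremum norm at most $\delta^{7/5}+\omega(\lambda)$.*

**Proof.** *Step 1: the amplitude.* Extend $E$ to $\mathbb R^d\times\mathbb R$ by homogeneity in $u$ and a fixed radial cut-off. Convolve it at scale $1/\bar\lambda$ with a radial Schwartz kernel whose Fourier transform is one near zero. The result $\bar E$ is even in $u$ and in $t$, and $\bar E/\delta$ is $\bar\lambda$-slow. Taylor's formula gives $\|E-\bar E\|_0=O((\lambda/\bar\lambda)^N)$ for every $N$, which is negligible.

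Choose $\kappa=C\delta$ so that $\kappa W/t-\bar E\ge\delta$. Let $\chi(t)$ be an even cut-off at scale $\sigma$, equal to one for $|t|\le r$ and zero for $|t|\ge r+\sigma$. Define

$$b=\frac2{\gamma(1-c_t^2)^2},\qquad a=\chi\left\{\frac2b\left(\frac{\kappa W}t-\bar E\right)\right\}^{1/2},\qquad\Psi^\sharp(w)=\kappa w\,\chi(W_0^{-1}(w))^2.$$

Then $\delta^{-1/2}a$ is $\bar\lambda$-slow and even in each variable. Since $W$ increases in $t$ and equals $W_0$ for $|t|\ge r$, we have $\Psi^\sharp(W(u,t))=\kappa W\chi(t)^2$.

*Step 2: the oscillation.* Let $\tau(u,\cdot)$ be the inverse of $t\mapsto t+c(u,t)$. Its gradient is $\lambda$-slow, $\tau(-u,-x)=-\tau(u,x)$, and $\tau(u,x)=x$ for $|x|\ge r$. The $C^2$ bound on $c$ therefore gives

$$|\tau_x-1|\le C\varepsilon_0,\qquad|\nabla_u\tau(u,x)|\le C\varepsilon_0(r-|x|)_+.\tag{A.5}$$

Put $S(u,t)=\sum_{l=1}^du_l\cos(l\Lambda t)$. Since $|u|=1$, the function $S^2-\frac12$ is a combination of $\cos(l\Lambda t)$, $1\le l\le2d$, with coefficients quadratic in $u$. Define successively

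$$G_1(u,t)=\int_{-\infty}^ts\,a(u,s)S(u,s)\,ds,\qquad H_1(u,x)=G_1(u,\tau(u,x)),\qquad h=\partial_xH_1,$$

$$Z(u,t)=\int h(u,y)\{H_1(u,y+2t)-H_1(u,y-2t)\}\,dy,$$

$$G_2=\tfrac12t\,ba^2(\tfrac12-S^2)+\tfrac12\Psi'(W)Z,\qquad H_2(u,x)=G_2(u,\tau(u,x)).$$

The function $G_1$ is odd in $u$ and even in $t$. The functions $Z$ and $G_2$ are even in $u$ and odd in $t$. All three vanish for $|t|\ge r+\sigma$; for $G_1$ this is because its integrand is odd. Hence $H=H_1+H_2$ has the parity and support required of an oscillatory function. Directly from the definitions,

$$\|h\|_0=O(\delta^{1/2}),\quad\|Z/t\|_0=O(\delta),\quad\|H_1\|_3=O(\delta^{1/2}\Lambda^3),\quad\|H_2\|_3=O(\delta\Lambda^3),\tag{A.6}$$

and $\|H\|_0=O(\delta^{1/2})$.

*Step 3: $H$ is oscillatory.* Integrate by parts $M$ times in the definition of $G_1$. This expresses it as a combination of $e^{il\Lambda t}$, $1\le|l|\le d$, with $\bar\lambda$-slow amplitudes supported in $|t|\le r+\sigma$. The remainder has $C^N$ norm $O(\Lambda^N(\bar\lambda/\Lambda)^M)$, and $M$ is arbitrary.

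By (A.5), the phases $l\tau$, $1\le|l|\le2d$, satisfy (A.4) when $\varepsilon_0$ is small. This deals with $H_1$ and with the first term of $H_2$.

Insert the same expansion in $Z$. Up to a remainder of arbitrarily high order, the second term of $H_2$ is an integral over $|y|\le r+\sigma$ of terms with $\bar\lambda$-slow amplitudes and phases

$$\phi(u,x)=l\tau(u,y)+l'\tau(u,y'),\qquad y'=y\pm2\tau(u,x),\quad1\le|l|,|l'|\le d.$$

Here $1\le|\phi_x|\le3d$. Write $r_1=r+\sigma$. On the support of the amplitude, $|y|$ and $|y'|$ are at most $r_1$. Hence $|x|\le r_1$ and

$$(r_1-|y|)+(r_1-|y'|)\le2(r_1-|\tau(u,x)|)\le4(r_1-|x|).$$

By (A.5), $|\nabla_u\phi|\le C\varepsilon_0(r_1-|x|)$, with $C$ depending only on $g_0$. Thus (A.4) holds and $H$ is oscillatory.

Take $k^\sharp$ from Lemma A.3. Assertions (i)–(iii) follow, since $\|H\|_0+\kappa\le\delta^{1/3}$ for large $\lambda$.

*Step 4: the new defect.* Write $\approx$ for equality up to $O(\Lambda^9\delta^{3/2})$ and a negligible term, uniformly in $(u,t)$. By Lemma A.3(ii) and the Lipschitz property noted after Lemma A.2, we may compute the new functions $Q_+$ and $W_+$ from $f+H_x$.

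We have $H(u,c\pm t)=(G_1+G_2)(u,\pm t)$, and

$$\frac{h(u,c+t)-h(u,c-t)}t=aS\left(\frac1{1+c_t}+\frac1{1-c_t}\right)=\frac{2aS}{1-c_t^2}.$$

So (A.2) and (A.6) give

$$\frac{Q_+-Q}t\approx\frac{2G_2}t+ba^2S^2=\chi^2\left(\frac{\kappa W}t-\bar E\right)+\Psi'(W)\frac Zt.\tag{A.7}$$

In the first formula of (A.3), the terms linear in $H_x$ are averages of $-\int H(u,x)f_x(u,x+v)\,dx$ over bounded $v$. They are negligible by (A.1). The term quadratic in $h$ is exactly $Z/t$. The remaining terms are covered by (A.6), so $(W_+-W)/t\approx Z/t$. Since $\Psi''=O(1)$ on the relevant range and $(\Psi^\sharp)'=O(\delta/\sigma)$,

$$\frac{(\Psi+\Psi^\sharp)(W_+)-\Psi(W)}t\approx\Psi'(W)\frac Zt+\chi^2\frac{\kappa W}t.\tag{A.8}$$

Subtracting (A.8) from (A.7), the new defect satisfies

$$E_+\approx E-\chi^2\bar E=\chi^2(E-\bar E)\approx0.$$

Finally, $p\ge140$ gives $\Lambda^9\delta^{3/2}\le\lambda^{-3}\delta^{7/5}$. This proves (iv). □

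**Proof of Theorem 3.1.** Let $P$ be the product of the given polynomial and the third central moment of the first coordinate. If $P\neq0$ at $g$, then both (ii) and the final assertion hold. Suppose that $P$ involves moments of order at most $J$.

The operator $L$ is invertible on polynomials of degree at most $J$, and it maps constants to constants. So the moments of $Lk_*$ of orders $1,\ldots,J$ can be prescribed freely, using a smooth $k_*$ that is supported in the unit ball and has integral zero. Choose $k_*$ so that $P$, evaluated at the moments of $g_0+\eta Lk_*$, is a non-zero polynomial in $\eta$.

Set $B_j=C_{m+j}+\|k_*\|_{m+j}$, with the constants of Lemma A.4(ii). There is no circularity, because those constants do not depend on $(B_j)$.

For small $\eta>0$, start from the pair $(\eta k_*,\Psi_0)$, with

$$r_0=1,\qquad\lambda_0=\eta^{-1/(2p)},\qquad\delta_0=\lambda_0^{-p}=\eta^{1/2}.$$

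This pair is admissible. Its defect is $O(\eta)$, and hence at most $\delta_0$. Apply Lemma A.4 repeatedly, with

$$\lambda_{i+1}=\lambda_i^{6/5},\qquad r_{i+1}=r_i+3\lambda_i^{-1/100},\qquad\delta_{i+1}=\delta_i^{7/5}+\omega(\lambda_i).$$

For large $\lambda_0$, all $r_i$ are at most $2$, and induction gives $\delta_i\le\lambda_i^{-p}$. The $i$th increment then has $C^{m+j}$ norm at most $C_{m+j}\lambda_{i+1}^j/\lambda_i$. Since $\sum_i\lambda_i^{-1}\to0$ as $\eta\to0$, the $i$th pair is $(\lambda_i,r_i)$-admissible for every $i$.

Put $x_i=\log(1/\delta_i)/\log\lambda_i\ge p$. The recursion gives $x_{i+1}\ge\min(7x_i/6,y_i)-1$, where $y_i\to\infty$ because $\omega$ is negligible. Hence $x_i\to\infty$. By Lemma A.4(ii), the pairs converge in every $C^j$ norm to a pair $(k,\Psi)$ with zero defect.

The density $g=g_0+Lk$ is therefore smooth, positive and concordant, and it is log-concave in the log-concave case. It equals $g_0$ outside the ball of radius two, so all its moments are finite. It tends to $g_0$ in $L^1$ as $\eta\to0$.

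By Lemma A.4(iii), each moment of $g$ differs from that of $g_0+\eta Lk_*$ by $O(\eta^N)$ for every $N$. A non-zero polynomial in $\eta$ vanishes only to finite order at zero. Hence $P\ne0$ at $g$ for all small $\eta$. □

We now turn to Theorem 3.2, with fresh notation. Let $f_0\propto\langle x\rangle^{-\nu-1}$ be the projection of the Pearson type VII density. For an even univariate density $f$, put

$$T_f(x)=\int_x^\infty f,\qquad M_f(x)=\int_{2x}^\infty f*f.$$

Define the smooth increasing bijection $\Gamma$ of $(0,1)$ by $M_{f_0}=\Gamma\circ T_{f_0}$. Let $\mathcal S^a_k$ be the Banach space of $C^k$ functions with norm $\max_{j\le k}\sup_x\langle x\rangle^{a+j}|\varphi^{(j)}(x)|$.

**Lemma A.5.** *For integers $k\ge2$ and $q\ge1$, there is a smooth injective map $v\mapsto f_v$ from a neighbourhood of $0\in\mathbb R^q$ into $\mathcal S^{\nu+1}_k$, with value $f_0$ at zero. Each $f_v$ is an even, positive, unimodal density satisfying $M_{f_v}=\Gamma\circ T_{f_v}$.*

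**Proof.** By parity, it suffices to make estimates for $x\ge0$. Put

$$J(\varphi,\psi)(x)=\int_{-\infty}^x\varphi(2x-y)\psi(y)\,dy,$$

so that $(\varphi*\psi)(2x)=J(\varphi,\psi)+J(\psi,\varphi)$. Let $\varphi\in\mathcal S^a_k$ and $\psi\in\mathcal S^{a'}_k$, with $a>0$ and $a'>2$. For $j\le k$, differentiation gives

$$J^{(j)}(x)=2^j\int_{-\infty}^x\varphi^{(j)}(2x-y)\psi(y)\,dy+O(\|\varphi\|\|\psi\|\langle x\rangle^{-a-j-1}),\tag{A.9}$$

where the error consists of boundary terms. Thus $J$ is a bounded bilinear map into $\mathcal S^a_k$. By the mean value theorem and $\int|y\psi(y)|\,dy<\infty$, the map

$$(\varphi,\psi)\mapsto J(\varphi,\psi)-\varphi(2\,\cdot)\textstyle\int\psi\quad\text{is bounded from }\mathcal S^a_{k+1}\times\mathcal S^{a'}_k\text{ to }\mathcal S^{a+1}_k.\tag{A.10}$$

*The equation.* Choose smooth even functions $w_1,\ldots,w_q$, each with integral zero, such that

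$$w_l(x)=x^{-\nu-1}\cos(2\pi l\log_2x)\qquad(x\ge1).$$

Let $\mathcal B$ be the space of even functions in $\mathcal S^{\nu+3/2}_k$ with integral zero. For small $(v,e)\in\mathbb R^q\times\mathcal B$, put

$$\varphi_v=f_0+\sum_lv_lw_l,\qquad f=\varphi_v+e,\qquad\mathcal N(v,e)=\Gamma'(T_f)f-2(f*f)(2\,\cdot).$$

Then $f$ is an even, positive, unimodal density. The function $\mathcal N(v,e)$ is even and has integral zero. It vanishes exactly when $M_f=\Gamma\circ T_f$.

We check that $\mathcal N$ is a smooth map into $\mathcal B$. Put $\kappa=2^{1-\nu}$. The periodicity of the tails gives $4\varphi_v(2\,\cdot)-\kappa\varphi_v\in\mathcal S^{\nu+2}_k$. By (A.9) and (A.10), $\kappa f-4J(f,f)$ is therefore a continuous polynomial map of $(v,e)$ into $\mathcal S^{\nu+3/2}_k$.

Also, $\alpha=\Gamma'(T_{f_0})=4J(f_0,f_0)/f_0$ satisfies $\alpha-\kappa\in\mathcal S^1_j$ for all $j$. Under the substitution $s=T_{f_0}(x)$, we have $s\partial_s=-(T_{f_0}/f_0)\partial_x$. Hence

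$$|(s\partial_s)^j\{\Gamma'(s)-\kappa\}|\le C_js^{1/\nu}\qquad(0<s\le3/4).$$

Write $T_f=T_{f_0}(1+\zeta)$, where $\zeta$ is a bounded linear function of $(v,e)$ with values in the algebra $\mathcal S^0_k$. The last bounds and Taylor's formula show that $\zeta\mapsto\Gamma'(T_{f_0}(1+\zeta))-\kappa$ is smooth near zero, with values in $\mathcal S^1_k$. Multiplication by $f$ completes the check.

*The derivative.* Write $e=-h'$, which identifies $\mathcal B$ with the odd functions in $\mathcal S^{\nu+1/2}_{k+1}$. The derivative of $\mathcal N$ in $e$ at the origin is

$$h\mapsto-\{\alpha(h-\mathcal Kh)\}',\qquad\mathcal Kh=2(h*f_0)(2\,\cdot)/\alpha.$$

We show that $I-\mathcal K$ is invertible. By (A.9) and dominated convergence, for $j\le k+1$,

$$\limsup_{x\to\infty}\ \sup_{\|h\|\le1}\langle x\rangle^{\nu+1/2+j}|(\mathcal Kh)^{(j)}(x)|\le(2/\kappa)\,2^{-\nu-1/2}=2^{-1/2}.$$

Let $\chi_R(x)=\chi(R^{-1}\log\langle x\rangle)$, where $\chi$ is a smooth compactly supported cut-off equal to one on $[0,1]$. Then $\|(1-\chi_R)\mathcal K\|<1$ for large $R$. The operator $\chi_R\mathcal K$ is compact by the Arzelà–Ascoli theorem. So $I-\mathcal K$ is Fredholm of index zero, and it remains to prove injectivity.

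For odd $h$,

$$\frac{\mathcal Kh(x)}x=\frac2{\alpha(x)}\int_0^\infty h(y)\,\frac{f_0(2x-y)-f_0(2x+y)}x\,dy.$$

The kernel is strictly positive for $y>0$ and $x\ge0$, using its limit at $x=0$. The function $h_0(x)=xf_0(x)$ is fixed by this integral operator, because $(h_0*f_0)(2x)=x(f_0*f_0)(2x)$.

If $h=\mathcal Kh$, then every value of $h/h_0$ on $[0,\infty)$ is an average of its values with strictly positive weights. The ratio is continuous and tends to zero at infinity. At a maximum of its absolute value, the averaging identity forces it to be constant, and hence zero.

The implicit function theorem now gives a smooth solution $e(v)$. Put $f_v=\varphi_v+e(v)$. The leading term of the tail of $f_v$ determines $v$, so the map is injective. □

**Proof of Theorem 3.2.** Take an integer $N>\nu+d+2$. Apply Lemma A.5 with $k=N+d+3$ and $q>\nu$.

Map $v$ to the moments of $f_v$ of positive even orders below $\nu$. There are fewer than $q$ of these. Any neighbourhood of zero contains a point near which this map has constant rank. It therefore contains a smooth embedded curve $v(s)$ along which these moments are constant. For small $s_0>0$, put

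$$D(u,x)=f_{v(s_0u_1^2)}(x)-f_0(x).$$

This function is even in each variable, and its moments of orders below $\nu$ do not depend on $u$. Its norm $\delta$ in $C^N(\mathbb S;\mathcal S^{\nu+1}_k)$ can be made arbitrarily small.

We realize $D$ as a projection. Define

$$F(\rho u)=\int\cos(\rho x)D(u,x)\,dx.$$

Its Taylor polynomial $\Pi$ in $\rho$, of order $\lfloor\nu\rfloor$, is a polynomial in $\rho^2$ that does not depend on $u$. So $\Pi$ is a polynomial in $\xi=\rho u$. Let $F_1=F-\chi\Pi$, where $\chi$ is a smooth compactly supported radial function equal to one on the unit ball. We claim that

$$|\partial^\gamma F_1(\xi)|\le C\delta|\xi|^{-|\gamma|}\min(|\xi|^\nu,|\xi|^{-d-3})\qquad(|\gamma|\le N).\tag{A.11}$$

It suffices to estimate derivatives in $u$ and powers of $\rho\partial_\rho$. Integration by parts turns $\rho\partial_\rho$ into the operation $D\mapsto-\partial_x(xD)$, which preserves the decay rate.

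For $\rho\le1$, the Taylor remainder of the cosine is at most $C\min(|\rho x|^{\lfloor\nu\rfloor},|\rho x|^{\lfloor\nu\rfloor+1})$. Its integral against $|x|^{-\nu-1}$ is $O(\rho^\nu)$, because $\nu$ is not an integer. For $\rho\ge1$, integrate by parts a further $d+3$ times. This proves (A.11).

Split $F_1$ smoothly into pieces supported where $|\xi|$ is comparable to $R$, for $R\in2^{\mathbb Z}$. By (A.11), a derivative of order $j\le2$ of the inverse Fourier transform of one piece is bounded by

$$C\delta R^{d+j}\min(R^\nu,R^{-d-3})(1+R|z|)^{-N}.$$

The sum over $R$ is $O(\delta\langle z\rangle^{-\nu-d-j})$. The inverse transform of $\chi\Pi$ obeys the same bound. Thus $F$ is the Fourier transform of $g_0\eta$, where $\eta$ is real and even and satisfies the stated bounds once $\delta$ is small.

The function $g=g_0(1+\eta)$ is then positive, and its projections are the densities $f_{v(s_0u_1^2)}$. These are symmetric and unimodal, so $Q=1-2T_f$ and $W=1-2M_f$ for each projection $f$. The identity $M_f=\Gamma\circ T_f$ shows that $g$ is concordant.

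Evaluate the same identity at $x=u^{\rm T}z$ and minimize over $u$. This shows that the depth of $z$ for $(X+X')/2$ is $\Gamma$ of its depth for $X$.

Finally, all projections have the same variance. If $g$ were elliptic it would therefore be spherical. This is impossible, because its projections are not all equal. □

**Proof of Corollary 3.1.** Since $\mu\ne0$, we have $\max U>1/2$. By (2.1) and (2.2),

$$\inf_\beta\Delta(u,\beta)=\tfrac12\{1-\Psi(2U(u)-1)\}$$

when $U(u)\ge1/2$, and the infimum is $1/2$ otherwise. This gives the formula for the best linear error rate.

By Result A.1, almost surely $U(\hat\alpha_H)\to\max U$ and $\Delta(\hat\alpha_H,\hat\beta_H)-\inf_\beta\Delta(\hat\alpha_H,\beta)\to0$. The continuity of $\Psi$ completes the proof. □
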